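\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightharpoonup}
\newcommand\Id{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\title{The asymptotic distribution of optimal locations\\ with mass dependent routing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location of $N$ airports serving a bounded density of resources in a compact region of $\R^d$, $d\ge2$. Ground transport costs $|x-y|^p$ and air transport costs a multiple of $|x-y|^q$ per unit mass, with $0<q\le2$. For $p=1$ and for $p\ge2$ we compute the term of order $N^{-1/d}$, respectively $N^{-2/d}$, of the minimal cost and, whenever this term is not zero, the limit density of the airports. No convexity, uniqueness or regularity is assumed for the limit problem. For $1<p<2$ and $q>1$, on a convex region with density bounded away from zero, we find a transition at $p=(d+4)/(d+3)$: at and below this value all but $o(N)$ airports gather around one point, although the traffic remains diffuse. We also obtain the asymptotic cost and hub density in the continuous single allocation hub median problem, for bounded demand and discount factor less than one.
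\end{abstract}

\section{Introduction}\label{sint}

When many facilities have to be placed in a region, their exact optimal positions are out of reach, and one asks instead how many of them each part of the region should receive. In the classical location problem, resources with density $\rho$ on $\Omega\subset\R^d$ are carried to the nearest of $N$ points at cost $|x-y|^p$. The minimal cost is then asymptotic to
$$C_{p,d}\,N^{-p/d}\Big(\int_\Omega\rho^{d/(d+p)}\,dx\Big)^{1+p/d},$$
and the optimal points have limit density proportional to $\rho^{d/(d+p)}$ (see \cite{za,gl,bjr}, and \cite{bss} for a variant).

Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo} regard the points as airports and add the cost of the flights between them. In their {\it mass dependent} model, the airport $y_i$ collects a mass $m_i$ and forwards it to the airports $y_j$ in proportion to the masses $m_j$. With $\nu=\sum m_i\delta_{y_i}$ and total mass one, the problem is
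\be\label{eN}
E_N=\min\Big\{F(\nu):=W_p^p(\rho,\nu)+\frac\lambda2\iint|y-y'|^q\,d\nu(y)\,d\nu(y')\ :\ \#\spt\nu\le N\Big\}.
\ee
They observe that $E_N$ tends to the unconstrained minimum $E_\infty$ of $F$, and they derive optimality conditions for the limit. The limit problem tells where the {\it mass} goes, but not where the {\it airports} go. Their density is studied in \cite{bgo} only for a second model, in which a flight costs the same whatever it carries.

Here we address this question for problem \eqref{eN}, with $d\ge2$, $0<q\le2$, $\Omega$ compact with negligible boundary, and $\rho$ bounded. Let $\phi$ be the Kantorovich potential and $T$ the transport map of the solution of the limit problem that the discrete solutions approach. We find three behaviours.
\begin{itemize}
\item For $p=1$ we compute the limit of $N^{1/d}(E_N-E_\infty)$. When it is positive, the density of the airports is proportional to
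$$\rho^{d/(d+1)}\sqrt{1-|\nabla\phi|^2}.$$
\item For $p\ge2$ we compute the limit of $N^{2/d}(E_N-E_\infty)$; the exponent no longer depends on $p$. When the limit is positive, the distribution of the airports is proportional to the image under $T$ of
$$\big(\rho\,|x-T(x)|^{p-2}\big)^{d/(d+2)}(\det DT)^{1/(d+2)}\,dx.$$
\item For $1<p<2$ we assume that $q>1$, that $\Omega$ is convex and that $\rho$ is bounded away from zero. The previous law then holds if $p>(d+4)/(d+3)$. Otherwise the excess cost decays more slowly, at a rate that we determine, and the distribution of the airports tends to a Dirac mass, while $\nu$ has a bounded density.
\end{itemize}
The limits in the first two cases are positive at least when $\lambda$ is small. The first case includes the values $d=2$, $p=1$, $q=0.7$ proposed in \cite{bgo} for airfreight.

The closest earlier results concern location problems with a {\it prescribed} position dependent cost: locally quadratic distortions \cite{lcg}, Riemannian distances \cite{gr04}, and Bregman divergences of $C^2$ functions \cite{bp}. They also include the approximation of $C^2$ convex bodies by polytopes \cite{gr93,bo}, where the power $1/(d+2)$ of a Hessian determinant appears through the affine surface area. In \eqref{eN}, by contrast, the effective cost is generated by the airports themselves. For $q<1$ it has a cusp at each of them, the problem is not convex, and we have no smoothness of $T$ at our disposal. Moreover, for $p=1$ the effective cost is not symmetric.

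Section \ref{sloc} extends the classical asymptotics to the costs we need. The results are stated in Section \ref{spbm} and proved in Sections \ref{sexp} and \ref{shub}. Section \ref{sapp} contains examples and an application to the hub location model of O'Kelly \cite{ok}.

\section{The location problem with ellipsoidal costs}\label{sloc}

We use Zador's theorem in the following form \cite[Theorem 6.2]{gl}. For $s\ge1$ there is a constant $C_{s,d}\in(0,\infty)$ such that, for every bounded measurable $A\subset\R^d$,
\be\label{ezador}
\lim_{n\to\infty}n^{s/d}\inf_{\#\Sigma\le n}\int_A\dist(x,\Sigma)^s\,dx=C_{s,d}\,|A|^{1+s/d}.
\ee
In the plane, $C_{s,2}$ is the $s$-th moment of the regular hexagon of unit area \cite{ft}. We shall often enlarge a configuration by a {\it grid} of at most $n$ points, which comes within $Cn^{-1/d}$ of every point of a given cube.

Let $\mathcal K$ be the family of closed ellipsoids containing the origin in their interior; the origin need not be the centre. For $K\in\mathcal K$ set
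$$|h|_K=\inf\{t>0:h\in tK\},\qquad\kappa(K)=\big(|B_1|/|K|\big)^{s/(d+s)}.$$
Two cases will occur. If $s=2$ and $M$ is a positive definite matrix,
\be\label{ek2}
|h|_K^2=Mh\cdot h\quad\hbox{gives}\quad\kappa(K)=(\det M)^{1/(d+2)}.
\ee
If $s=1$, $r>0$ and $|b|<1$,
\be\label{ek1}
|h|_K=r\,(|h|+b\cdot h)\quad\hbox{gives}\quad\kappa(K)=r^{d/(d+1)}\sqrt{1-|b|^2}.
\ee
Indeed, as is familiar from the theory of Randers metrics, $\{|h|+b\cdot h\le1\}$ is an ellipsoid with a focus at the origin. It has one semiaxis of length $(1-|b|^2)^{-1}$ and $d-1$ of length $(1-|b|^2)^{-1/2}$.

The Voronoi cells of the cost \eqref{ek1} have curved faces in general. Nevertheless no new constant appears, because the position of the origin in $K$ is asymptotically irrelevant.

\begin{lemm}\label{lell}
Let $A$ be bounded and measurable, let $K\in\mathcal K$, and set
$$L_n(A,K)=\inf_{\#\Sigma\le n}\int_A\min_{y\in\Sigma}|y-x|_K^s\,dx.$$
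Then $n^{s/d}L_n(A,K)\to C_{s,d}\big(\kappa(K)|A|\big)^{1+s/d}$.
\end{lemm}

\begin{proof}
If $K$ is centred at the origin, this is \eqref{ezador} after a linear change of variables. It remains to compare two translates $K$ and $K'=K+v$ in $\mathcal K$. We have
$$\int_A\min_{y\in\Sigma}|y-x|_K^s\,dx=\int_0^\infty st^{s-1}\big|A\setminus(\Sigma-tK)\big|\,dt,$$
and the same formula holds for $K'$. The measure $|A\setminus(\Sigma-tK')|=|(A+tv)\setminus(\Sigma-tK)|$ differs from $|A\setminus(\Sigma-tK)|$ by at most $|A\triangle(A+tv)|$, which tends to $0$ with $t$. If $\Sigma$ is enlarged by a grid of at most $\eps n$ points, both integrands vanish for $t>C(\eps n)^{-1/d}$. Hence
$$L_{n+\lfloor\eps n\rfloor}(A,K')\le L_n(A,K)+o(n^{-s/d}).$$
The roles of $K$ and $K'$ can be exchanged, and $\eps>0$ is arbitrary.
\end{proof}

The next two lemmas localize this result by the usual method of the subject, under assumptions which are only pointwise. In both, $Y$ is a bounded measurable set, $K:Y\to\mathcal K$ is measurable, and $f(x)=\kappa(K(x))$.

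\begin{lemm}\label{lup}
Let $f\in L^1(Y)$ and let $\ell\ge0$ be a Borel function such that, for a.e. $x\in Y$, $\ell(x,x')\le|x'-x|_{K(x)}^s$ for all $x'$ close enough to $x$. For every $\delta>0$ there are a compact set $G\subset Y$ with $|Y\setminus G|<\delta$ and sets $\Gamma_n$ of at most $n$ points such that
$$\limsup_{n\to\infty}n^{s/d}\int_G\min_{x'\in\Gamma_n}\ell(x,x')\,dx\le(1+\delta)^sC_{s,d}\Big(\int_Yf\,dx\Big)^{1+s/d}.$$
\end{lemm}

\begin{proof}
Since $\mathcal K$ is separable, we can take $G$ to be a finite union of disjoint compact sets $A_j$ of positive measure with the following property. There are $K_j\in\mathcal K$ and $r>0$ such that, for $x\in A_j$,
$$K_j\subset K(x)\subset(1+\delta)K_j,\qquad\ell(x,x')\le|x'-x|_{K_j}^s\quad\hbox{if }|x'-x|<r.$$
Put in $\Gamma_n$ a grid independent of $n$, so fine that for $x\in A_j$ every minimizer of $|x'-x|_{K_j}$ over $\Gamma_n$ lies within $r$ of $x$. Share the other points among the $A_j$ in proportion to $\kappa(K_j)|A_j|$, and place them almost optimally for $K_j$. Lemma \ref{lell} gives the bound $C_{s,d}(\sum_j\kappa(K_j)|A_j|)^{1+s/d}$. Finally, $\kappa(K_j)\le(1+\delta)^{ds/(d+s)}f$ on $A_j$.
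\end{proof}

\begin{lemm}\label{llow}
Let $\Sigma_N$ be nonempty sets of at most $N$ points such that, along a sequence of integers $N\to\infty$, the measures $\frac1N\sum_{y\in\Sigma_N}\delta_y$ converge weakly* to $\mu$. Let $\ell_N(y,y')\ge0$ be measurable in $y$. Assume that for a.e. $y\in Y$ and every $\eps\in(0,1)$ there is an integer $k$ such that
\be\label{ehyp}
\ell_N(y,y')\ge(1-\eps)\min\big\{|y'-y|_{K(y)}^s,\,1/k\big\}\qquad\hbox{for }N\ge k,\ y'\in\Sigma_N.
\ee
Then
\be\label{elow}
\liminf_{N\to\infty}N^{s/d}\int_Y\min_{y'\in\Sigma_N}\ell_N(y,y')\,dy\ge C_{s,d}\Big(\int_Yf\,dy\Big)^{1+s/d}.
\ee
If equality holds and $0<\int_Yf<\infty$, then $\mu=f1_Y\,dy/\int_Yf$.
\end{lemm}

\begin{proof}
Let $\mu^a$ be the density of the absolutely continuous part of $\mu$, and fix $\eps$. Up to a null set, $Y$ is a countable union of disjoint compact sets $A$ of positive measure with the following properties. The singular part of $\mu$ does not charge $A$; the oscillation of $\mu^a$ on $A$ is at most $\eps$; one $k$ works in \eqref{ehyp} for all $y\in A$; and $(1-\eps)K_A\subset K(y)\subset K_A$ on $A$ for some $K_A\in\mathcal K$.

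Choose a compact neighbourhood $A'$ of $A$ with $\mu(A')<\mu(A)+\eps|A|$. Choose also a grid $\Gamma$, independent of $N$, such that for $y\in A$ the number $\min_{y'\in\Gamma}|y'-y|_{K_A}^s$ is less than $1/k$ and less than $\inf_{y'\notin A'}|y'-y|_{K_A}^s$. Then, for $y\in A$ and $N\ge k$,
$$\min_{y'\in\Sigma_N}\ell_N(y,y')\ge(1-\eps)\min_{y'\in(\Sigma_N\cap A')\cup\Gamma}|y'-y|_{K_A}^s.$$
For large $N$ the last set has at most $N(\mu(A)+\eps|A|)$ points. Lemma \ref{lell} yields
$$\liminf_{N\to\infty}N^{s/d}\int_A\min_{y'\in\Sigma_N}\ell_N\,dy\ge(1-\eps)^{1+s}C_{s,d}\int_A\frac{f^{1+s/d}}{(\mu^a+2\eps)^{s/d}}\,dy.$$
Summing over $A$ and letting $\eps\to0$, we see that the left side of \eqref{elow} is at least $C_{s,d}\int_Yf^{1+s/d}(\mu^a)^{-s/d}$. Since $\mu$ has mass at most one, H\"older's inequality gives \eqref{elow}. Equality forces $\int_Y\mu^a=1$ and $\mu^a$ to be proportional to $f$ on $Y$.
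\end{proof}

\section{Mass dependent routing costs}\label{spbm}

From now on $d\ge2$, $\Omega\subset\R^d$ is compact with $|\partial\Omega|=0$, $\rho$ is a bounded Borel probability density vanishing outside $\Omega$, and
$$p\ge1,\qquad0<q\le2,\qquad\lambda>0.$$
We write $c(z)=|z|^p$, $V(z)=|z|^q$ and $I(\sigma)=\iint V(y-y')\,d\sigma\,d\sigma$. We set $s=1$ if $p=1$ and $s=2$ if $p>1$. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants. For $p>1$ we recall the elementary estimate
\be\label{ebreg}
c(z-h)-c(z)+\nabla c(z)\cdot h\asymp|h|^2(|z|+|h|)^{p-2}.
\ee

The functional $F$ is weakly* continuous on the probabilities on $\Omega$. Thus problem \eqref{eN} has a solution $\nu_N$, we have $E_N\to E_\infty=\min F$, and every limit point of $(\nu_N)$ minimizes $F$. The distribution of the airports is
$$\mu_N=\frac1N\sum_{y\in\Sigma_N}\delta_y,\qquad\Sigma_N=\spt\nu_N.$$

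\subsection{The potentials}

For a probability $\nu$ on $\Omega$ and $x,y\in\R^d$ define
$$U_\nu=\lambda V*\nu,\qquad\phi_\nu(x)=\min_{y\in\Omega}\big\{c(x-y)+U_\nu(y)\big\},$$
$$g_\nu(x,y)=c(x-y)+U_\nu(y)-\phi_\nu(x).$$
Let $T_\nu:\R^d\to\Omega$ be a Borel selection of minimizers in the definition of $\phi_\nu$. For a finite set $\Sigma\subset\Omega$ put
$$R_\nu(\Sigma)=\int_\Omega\min_{y\in\Sigma}g_\nu(x,y)\,\rho(x)\,dx.$$
The excess cost lies between two quantities of this form. The proof linearizes a concave term, as is customary for differences of convex functionals.

\begin{lemm}\label{lsand}
Let $\nu$ minimize $F$. Every optimal plan from $\rho$ to $\nu$ is concentrated on $\{g_\nu=0\}$, so that $\phi_\nu$ is a Kantorovich potential. Moreover, for every nonempty $\Sigma\subset\Omega$ with at most $N$ points,
\be\label{esand}
R_{\nu_N}(\Sigma_N)\le E_N-E_\infty\le R_\nu(\Sigma).
\ee
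\end{lemm}

\begin{proof}
Let $\sigma$ be any probability on $\Omega$ and set $J(\sigma)=\int\phi_\sigma\rho\,dx-\frac\lambda2I(\sigma)$. Since $0<q\le2$, we have $I(\sigma'-\sigma)\le0$ for every probability $\sigma'$ on $\Omega$ \cite{sc}. This reads $\frac\lambda2I(\sigma')\le\int U_\sigma\,d\sigma'-\frac\lambda2I(\sigma)$. So for every Borel map $u:\Omega\to\Omega$,
\be\label{elin}
F(u_\#\rho)\le J(\sigma)+\int g_\sigma(x,u(x))\,\rho(x)\,dx.
\ee
The choice $u=T_\sigma$ gives $J(\sigma)\ge E_\infty$. On the other hand, if $\gamma$ is an optimal plan from $\rho$ to $\sigma$, then
$$F(\sigma)=J(\sigma)+\int g_\sigma\,d\gamma.$$
For $\sigma=\nu_N$ this gives the first inequality in \eqref{esand}. For $\sigma=\nu$ it gives $\int g_\nu\,d\gamma=0$ and $J(\nu)=E_\infty$. The second inequality then follows from \eqref{elin}, with $u$ taking values in $\Sigma$.
\end{proof}

For $q\le1$ the potentials $U_{\nu_N}$ are not even differentiable at the airports. Still, they converge to second order at almost every point. We write $P_\nu=|\cdot|^{q-2}*\nu$, which is locally integrable because $q-2>-d$.

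\begin{lemm}\label{lpot}
The function $U_\nu$ belongs to $W^{2,1}_{loc}$. At a.e. point it has a second order Taylor expansion, with coefficients $\nabla U_\nu=\lambda\nabla V*\nu\ne0$ and $D^2U_\nu=\lambda D^2V*\nu$. If $\sigma_N\weak\nu$, there is a subsequence along which, for a.e. $y$, we have $\nabla U_{\sigma_N}(y)\to\nabla U_\nu(y)$, $D^2U_{\sigma_N}(y)\to D^2U_\nu(y)$, and
\be\label{etay}
U_{\sigma_N}(y+h)=U_{\sigma_N}(y)+\nabla U_{\sigma_N}(y)\cdot h+\tfrac12D^2U_\nu(y)h\cdot h+o(|h|^2)
\ee
as $N\to\infty$ and $h\to0$ jointly.
\end{lemm}

\begin{proof}
We have $V\in W^{2,1}_{loc}$, hence $U_\nu\in W^{2,1}_{loc}$. By homogeneity, and because $q\le2$,
\be\label{erem}
|V(z+h)-V(z)-\nabla V(z)\cdot h|\le C|z|^{q-2}|h|^2\qquad\hbox{for all $z\ne0$ and all }h.
\ee
Therefore the functions
$$\omega_j(z)=\sup_{0<|h|\le1/j}|h|^{-2}\big|V(z+h)-V(z)-\nabla V(z)\cdot h-\tfrac12D^2V(z)h\cdot h\big|$$
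are at most $C|z|^{q-2}$ and decrease to $0$ for $z\ne0$. If $y$ is not an atom of $\nu$ and $P_\nu(y)<\infty$, dominated convergence gives $\omega_j*\nu(y)\to0$. This is the Taylor expansion of $U_\nu$ at $y$. As $\nabla U_\nu$ is a Sobolev map, $D^2U_\nu=0$ a.e. on $\{\nabla U_\nu=0\}$. But $\Delta U_\nu=\lambda q(q+d-2)P_\nu>0$, so this set is null.

Approximating a kernel by continuous ones shows that
\be\label{econv}
k*\sigma_N\to k*\nu\quad\hbox{in }L^1_{loc}\qquad\hbox{for every }k\in L^1_{loc}.
\ee
Choose a subsequence along which the convergence holds a.e. for $k=\nabla V$, $D^2V$ and all the $\omega_j$. For $|h|\le1/j$, the Taylor remainder of $U_{\sigma_N}$ at $y$ is at most $\lambda|h|^2\,\omega_j*\sigma_N(y)$. Since $\lim_j\lim_N\omega_j*\sigma_N(y)=0$ for a.e. $y$, we obtain \eqref{etay}.
\end{proof}

\subsection{The limit density of the airports}\label{sres}

We now associate a density $a_\nu$ with $\nu$, dropping the index $\nu$ from the potentials.

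If $p=1$, the function $\phi$ is $1$-Lipschitz and we set
\be\label{ea1}
a_\nu=\rho^{d/(d+1)}\sqrt{1-|\nabla\phi|^2}.
\ee
Suppose that $\phi$ is differentiable at $x$ and that some $y\ne x$ is a minimizer for $\phi(x)$. Then $|\cdot-y|+U(y)$ touches $\phi$ from above at $x$, so $|\nabla\phi(x)|=1$. Hence, where $a_\nu(x)>0$, the only minimizer is $T(x)=x$.

Let now $p>1$. The closed set $Z=\{x\in\Omega:g(x,x)=0\}$ is null by Lemma \ref{lpot}, because $\nabla U=0$ at a.e. point of $Z$. Near a point outside $Z$ the minimizers stay away from that point. There $\phi$ is a minimum of functions bounded in $C^2$, so it is semiconcave, and $\nabla c(x-y)$ is a supergradient at $x$ for each minimizer $y$. By Alexandrov's theorem \cite[Theorem 14.25]{vi}, at a.e. $x\notin Z$ the function $\phi$ has a second order expansion and its supergradients at $x+h$ equal $\nabla\phi(x)+D^2\phi(x)h+o(|h|)$. We call such points {\it regular}.

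At a regular point the minimizer is unique, since $\nabla c$ is injective. In particular $\nu=T_\#\rho$ whenever $\nu$ minimizes $F$. Since $\nabla c$ is a diffeomorphism away from the origin, $T$ is differentiable at regular points. We set
\be\label{ea2}
\begin{gathered}
M(x)=\tfrac12\big(D^2c(x-T(x))-D^2\phi(x)\big)=\tfrac12D^2c(x-T(x))\,DT(x),\\
a_\nu=\rho^{d/(d+2)}(\det M)^{1/(d+2)}.
\end{gathered}
\ee
For every $p\ge1$ we have the identity
\be\label{egap}
g(x,T(x'))=c(x-T(x'))-c(x'-T(x'))+\phi(x')-\phi(x).
\ee
For $p>1$, expanding it at a regular point gives
\be\label{eM}
g(x,T(x+h))=M(x)h\cdot h+o(|h|^2),
\ee
so that $M\ge0$. Since $\det D^2c(z)=p^d(p-1)|z|^{d(p-2)}$, the density \eqref{ea2} is a constant multiple of the one in the Introduction.

In both cases we put
$$\A(\nu)=\int_\Omega a_\nu\,dx.$$
For $p=1$ this is a weighted Lorentzian area of the graph of $\phi$. For $p=2$ it is a weighted affine area of the graph of the Brenier potential $(|x|^2-\phi)/2$.

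\begin{thm}\label{tmain}
Let $p=1$ or $p\ge2$. Then $\A$ attains a finite minimum $\A_*$ on the set of minimizers of $F$, and
\be\label{emain}
E_N=E_\infty+C_{s,d}\,\A_*^{1+s/d}\,N^{-s/d}+o(N^{-s/d}).
\ee
If $\nu_N\weak\nu$ along a subsequence, then $\A(\nu)=\A_*$. If moreover $\A_*>0$, then along that subsequence
\be\label{edens}
\mu_N\weak\frac1{\A_*}(T_\nu)_\#(a_\nu\,dx),
\ee
and for $p=1$ this limit is $a_\nu\,dx/\A_*$. Finally, $\A_*>0$ for all sufficiently small $\lambda$.
\end{thm}

Thus, when the limit problem has several solutions, the discrete problems select those for which $\A$ is least. The remaining exponents are governed by the number
$$p_*=\frac{d+4}{d+3}.$$

\begin{thm}\label{thub}
Let $1<p<2$ and $1<q\le2$, let $\Omega$ be convex, and let $\rho$ be bounded away from zero on $\Omega$. Then $F$ has a unique minimizer $\nu$, which has a bounded density. The function $x\mapsto\int|x-y|^q\,d\nu(y)$ has a unique minimum point $x_0$, and the following holds.
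\begin{itemize}
\item[i)] If $p>p_*$, then \eqref{emain} and \eqref{edens} hold with $\A_*=\A(\nu)\in(0,\infty)$.
\item[ii)] If $p=p_*$, then $E_N-E_\infty\asymp N^{-2/d}(\log N)^{1+2/d}$ and $\mu_N\weak\delta_{x_0}$.
\item[iii)] If $p<p_*$, then $E_N-E_\infty\asymp N^{-\frac{p+d(p-1)}{d(2-p)}}$ and $\mu_N\weak\delta_{x_0}$.
\end{itemize}
\end{thm}

Borrowing the term that \cite{bgo} uses in the mass independent model, we call $x_0$ the {\it main hub}. In cases ii) and iii), all but $o(N)$ airports lie in a shrinking neighbourhood of $x_0$, and together they collect a vanishing fraction of the resources.

\section{The asymptotic expansion}\label{sexp}

\subsection{The limsup inequality}\label{ssup}

Let $p=1$ or $p\ge2$, and let $\nu$ minimize $F$. We prove that $\A(\nu)<\infty$ and
\be\label{esup}
\limsup_{N\to\infty}N^{s/d}(E_N-E_\infty)\le C_{s,d}\,\A(\nu)^{1+s/d}.
\ee
Let $Y$ be a closed cube containing $\Omega$, and set $\ell(x,x')=\rho(x)g(x,T(x'))$. Taking $\Sigma=T(\Gamma)$ in \eqref{esand} we obtain
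\be\label{ecomp}
E_N-E_\infty\le\int_Y\min_{x'\in\Gamma}\ell(x,x')\,dx\qquad\hbox{whenever }\#\Gamma\le N.
\ee

\medskip\noindent{\it The case $p=1$.} By \eqref{egap},
$$g(x,T(x'))\le|x'-x|+\phi(x')-\phi(x)\le2|x'-x|.$$
Thus, for $\eps>0$, Lemma \ref{lup} applies with
$$|h|_{K(x)}=(\rho(x)+\eps)|h|+\rho(x)\nabla\phi(x)\cdot h.$$
By \eqref{ek1} the corresponding functions $f$ converge boundedly to $a_\nu$ as $\eps\to0$. Add to $\Gamma_n$ a grid of at most $\delta n$ points. The contribution of $Y\setminus G$ to \eqref{ecomp} is then at most $C\delta^{1-1/d}n^{-1/d}$. We take $n=\lfloor N/(1+\delta)\rfloor$ and let $N\to\infty$, $\delta\to0$ and $\eps\to0$, in this order. This gives \eqref{esup}.

\medskip\noindent{\it The case $p\ge2$.} Here we must also control the singular part of $D^2\phi$, since $T$ may jump. Let $B$ be an open ball containing $Y$, and choose $\Lambda$ with $D^2c(x-y)\le\Lambda\,\Id$ for $x\in B$, $y\in\Omega$. The function $\psi(x)=\Lambda|x|^2/2-\phi(x)$ is convex and Lipschitz on $B$, and $\xi(x)=\Lambda x-\nabla c(x-T(x))$ is a subgradient at $x$. By \eqref{egap}, for $x,x'\in B$,
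\be\label{epsi}
g(x,T(x'))\le\psi(x)-\psi(x')-\xi(x')\cdot(x-x')\le(\xi(x)-\xi(x'))\cdot(x-x').
\ee
Since $0\le2M\le D^2\psi$ a.e., $M$ is integrable on $Y$ and $\A(\nu)<\infty$.

By \eqref{eM}, Lemma \ref{lup} applies with $|h|^2_{K(x)}=(\rho(x)M(x)+\eps\,\Id)h\cdot h$. By \eqref{ek2} and dominated convergence, $\int_Yf\to\A(\nu)$ as $\eps\to0$. The map $\xi$ is bounded and differentiable a.e. So we may shrink the compact set $G$, keeping $|Y\setminus G|<\delta$, in such a way that for some $L$
\be\label{elip}
|\xi(x')-\xi(x)|\le L|x'-x|\qquad\hbox{for }x\in G,\ x'\in Y.
\ee
We add two families of points to $\Gamma_n$.

First, divide $Y$ into equal cubes of side $t$, with $t^{-d}\sim n/\sqrt\delta$, and add the centres $x_Q$ of the cubes $Q$ that do not meet $G$. Their number is at most $\delta t^{-d}\le2\sqrt\delta\,n$. The mean of $\psi$ on the sphere $\partial B_r(x_Q)$ is convex and nondecreasing in $r$, and its derivative is $\Delta\psi(B_r(x_Q))$ divided by the area of the sphere. Hence
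$$\int_{B_r(x_Q)}\big(\psi(x)-\psi(x_Q)-\xi(x_Q)\cdot(x-x_Q)\big)\,dx\le Cr^2\,\Delta\psi\big(\overline B_r(x_Q)\big),$$
where $\Delta\psi$ is a finite positive measure on $B$. For $r=\sqrt d\,t$ the balls have bounded overlap. By \eqref{epsi}, the cubes that do not meet $G$ contribute at most $Ct^2\le C\delta^{1/d}n^{-2/d}$ to \eqref{ecomp}, with $C$ independent of $\delta$.

Second, add a grid of at most $\delta n$ points in $Y$. The points of $Y\setminus G$ not yet considered lie within $\sqrt d\,t$ of $G$. Since $G$ is compact, they form a set whose measure tends to $0$ as $n\to\infty$. Each of them is within $C_\delta n^{-1/d}$ both of a grid point $x'$ and of a point of $G$. So \eqref{epsi} and \eqref{elip} give $\ell(x,x')\le C_\delta Ln^{-2/d}$, and these points contribute $o(n^{-2/d})$.

We have used at most $(1+2\sqrt\delta+\delta)n$ points. Letting $n\to\infty$, $\delta\to0$ and $\eps\to0$ proves \eqref{esup}.

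\subsection{The liminf inequality}\label{sinf}

The lower bound needs no restriction on $p$.

\begin{prop}\label{pinf}
Let $p\ge1$, and suppose that $\nu_N\weak\nu$ and $\mu_N\weak\mu$ along a subsequence. Along that subsequence,
$$\liminf_{N\to\infty}N^{s/d}(E_N-E_\infty)\ge C_{s,d}\,\A(\nu)^{1+s/d}.$$
If equality holds and $0<\A(\nu)<\infty$, then $\mu=(T_\nu)_\#(a_\nu\,dx)/\A(\nu)$.
\end{prop}

We recall that a set on which a map is approximately differentiable is a countable union of sets on which the map is Lipschitz, so that the area formula holds on it \cite[3.1.8 and 3.2.5]{fe}. The next lemma lets us change variables although $\rho$ is only measurable.

\begin{lemm}\label{ljac}
Let $Y$ be bounded and measurable, and let $S,S_N:Y\to\R^d$ be approximately differentiable a.e. Assume that $S$ is injective, that $S_N$ is injective on a measurable set $Y_N\subset Y$, and that $1_{Y_N}\to1$, $S_N\to S$, $DS_N\to DS$ a.e. in $Y$. Then
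$$v_N:=1_{Y_N}\,\rho(S_N)\,|\det DS_N|\to\rho(S)\,|\det DS|\qquad\hbox{in measure on }Y.$$
\end{lemm}

\begin{proof}
For every Borel function $\eta\ge0$ the area formula gives
\be\label{earea}
\int_{Y_N}\eta(S_N)\,|\det DS_N|\,dy\le\int_{\R^d}\eta\,dx,
\ee
and similarly for $S$. If $\rho$ is replaced by a continuous function $\tilde\rho$, the convergence holds a.e. By \eqref{earea}, this replacement changes each of the functions by at most $\|\rho-\tilde\rho\|_{L^1}$ in $L^1(Y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pinf}]
We pass to a further subsequence which realizes the liminf and for which Lemma \ref{lpot} holds with $\sigma_N=\nu_N$. Call $y$ {\it good} if it is interior to $\Omega$ and all the conclusions of that lemma hold at $y$. Almost every point of $\Omega$ is good. The objects associated with $\nu_N$ carry the index $N$, and those associated with $\nu$ carry none. Note that $U_N\to U$ and $g_N\to g$ locally uniformly. By \eqref{esand} it is enough to bound $R_N(\Sigma_N)$ from below.

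\medskip\noindent{\it The case $p=1$.} Let $Y$ be the set of good points at which $\phi$ is differentiable and $a_\nu>0$. For $y\in Y$, the only zero of $g(y,\cdot)$ in $\Omega$ is $y$. Since $\phi\le U$ on $\Omega$ with equality at $y$, we have $\nabla U(y)=\nabla\phi(y)$. From $\phi_N(y)\le U_N(y)$ and \eqref{etay},
$$g_N(y,y+h)\ge|h|+U_N(y+h)-U_N(y)=|h|+\nabla\phi(y)\cdot h+o(|h|)$$
as $N\to\infty$ and $h\to0$. On the complement in $\Omega$ of any neighbourhood of $y$, the functions $g_N(y,\cdot)$ are bounded below by a positive constant for large $N$. Hence \eqref{ehyp} holds with
$$\ell_N(y,y')=\rho(y)g_N(y,y'),\qquad|h|_{K(y)}=\rho(y)\big(|h|+\nabla\phi(y)\cdot h\big).$$
Here $f=a_\nu$ by \eqref{ek1}, and Lemma \ref{llow} gives both assertions.

\medskip\noindent{\it The case $p>1$.} Let $X$ be the set of regular points where $a_\nu>0$. On $X$ the map $T$ is differentiable and $\det DT>0$, so preimages of null sets are null in $X$. After removing a null set from $X$, we may assume that all the points of the measurable set $Y=T(X)$ are good. Define
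\be\label{eS}
S(y)=y+(\nabla c)^{-1}(\nabla U(y)),\qquad S_N(y)=y+(\nabla c)^{-1}(\nabla U_N(y)).
\ee
By Lemma \ref{lpot} these maps are approximately differentiable a.e., with
\be\label{eDS}
DS(y)=\Id+D^2c(S(y)-y)^{-1}D^2U(y)
\ee
and similarly for $S_N$. Moreover $S_N\to S$ and $DS_N\to DS$ a.e.

Fix $x\in X$ and $y=T(x)$. Minimality at the interior point $y$ gives $\nabla U(y)=\nabla c(x-y)$, that is $x=S(y)$. So $T:X\to Y$ is a bijection with inverse $S$. Put $\Theta=D^2c(x-y)$ and $H=\frac12(\Theta+D^2U(y))$. Then
$$0\le g(x+k,y+h)=Mk\cdot k-\Theta k\cdot h+Hh\cdot h+o(|k|^2+|h|^2),$$
and $g(x+k,y+h)$ vanishes for $h=T(x+k)-T(x)$. The quadratic form on the right is therefore nonnegative and vanishes on the vectors $(k,DT(x)k)$, which must belong to its kernel. This gives $2H\,DT(x)=\Theta$. Consequently
\be\label{eH}
H>0,\qquad DS(y)=DT(x)^{-1},\qquad\det H=\frac{\det M(x)}{(\det DT(x))^2}.
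\ee

Next let $x_N=S_N(y)$, so that $x_N\to x$. By \eqref{etay},
\be\label{econt}
c(x_N-y-h)+U_N(y+h)-c(x_N-y)-U_N(y)=Hh\cdot h+o(|h|^2)
\ee
as $N\to\infty$ and $h\to0$. The left side also converges, uniformly for $y+h\in\Omega$, to $g(x,y+h)$, which is positive for $h\ne0$. For large $N$ it is therefore positive whenever $h\ne0$ and $y+h\in\Omega$. This means that $T_N(x_N)=y$, and that the left side of \eqref{econt} equals $g_N(x_N,y+h)$.

So every point of $Y$ belongs, for large $N$, to the set
$$Y_N=\{y\in Y:T_N(S_N(y))=y\},$$
on which $S_N$ is injective. By Lemma \ref{ljac}, along a further subsequence, $v_N(y)\to v(y):=\rho(x)/\det DT(x)>0$ for a.e. $y=T(x)\in Y$. By \eqref{earea},
$$R_N(\Sigma_N)\ge\int_Y\min_{y'\in\Sigma_N}\ell_N(y,y')\,dy,\qquad\ell_N(y,y')=v_N(y)\,g_N(S_N(y),y').$$
The expansion \eqref{econt} and the uniform convergence noted after it show that \eqref{ehyp} holds with $|h|^2_{K(y)}=v(y)H(y)h\cdot h$. By \eqref{ek2} and \eqref{eH},
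\be\label{ef}
f(y)=\big(v(y)^d\det H(y)\big)^{1/(d+2)}=\frac{a_\nu(x)}{\det DT(x)}.
\ee
Thus $f1_Y\,dy=T_\#(a_\nu\,dx)$, and Lemma \ref{llow} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{tmain}}\label{send}

Take any subsequence along which $\nu_N\weak\nu$ and $\mu_N\weak\mu$, and let $\nu'$ be any minimizer of $F$. By Proposition \ref{pinf} and \eqref{esup}, all the limit points of $N^{s/d}(E_N-E_\infty)$ along this subsequence lie between $C_{s,d}\A(\nu)^{1+s/d}$ and $C_{s,d}\A(\nu')^{1+s/d}$. Hence $\nu$ minimizes $\A$ among the minimizers of $F$. Taking $\nu'=\nu$, we get equality in Proposition \ref{pinf}. By compactness, this proves \eqref{emain} and \eqref{edens}. It remains to show that $\A_*>0$ for small $\lambda$.

Let $p=1$. For bounded $z\ne0$ and $h$ we have $|V(z+h)-V(z)|\le C|z|^{q-2}|h|$, so that
$$|U(y)-U(x)|\le C\lambda P_\nu(x)|y-x|\qquad\hbox{for a.e. $x\in\Omega$ and all }y\in\Omega.$$
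At a.e. $x\in\Omega$ with $C\lambda P_\nu(x)<1$ we thus have $\phi(x)=U(x)$ and $|\nabla\phi(x)|=|\nabla U(x)|<1$. Since $\int P_\nu\rho\,dx$ is bounded independently of $\nu$, these points carry positive mass of $\rho$ when $\lambda$ is small.

Let $p\ge2$. By the area formula, $T$ maps the regular points where $\det DT=0$ onto a null set. So a minimizer $\nu=T_\#\rho$ with $\A(\nu)=0$ is singular. Suppose that there are singular minimizers $\sigma_n$ for parameters $\lambda_n\to0$, and let $U_n,T_n,S_n$ be the associated objects. Comparison with $\rho$ shows that $\sigma_n\weak\rho$. By \eqref{econv} and Lemma \ref{lpot}, along a subsequence and for a.e. $y\in\Omega$, the numbers $P_{\sigma_n}(y)$ are bounded and $\nabla V*\sigma_n(y)$ has a nonzero limit.

Fix such a $y$ and let $z_n=S_n(y)-y$. Then $|z_n|\asymp\lambda_n^{1/(p-1)}$, so $\lambda_n=o(|z_n|^{p-2})$. By \eqref{ebreg} and \eqref{erem},
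$$c(z_n-h)+U_n(y+h)-c(z_n)-U_n(y)\ge\big(C^{-1}|z_n|^{p-2}-C\lambda_nP_{\sigma_n}(y)\big)|h|^2.$$
Hence $T_n(S_n(y))=y$ for large $n$. Also $S_n(y)\to y$ and, by \eqref{eDS}, $DS_n(y)\to\Id$. Lemma \ref{ljac}, applied on $\Omega$ with the sets $\{T_n\circ S_n=\mathrm{id}\}$, gives $v_n\to\rho$ in measure. But \eqref{earea} shows that $\sigma_n=(T_n)_\#\rho\ge v_n\,dy$. This contradicts the singularity of $\sigma_n$.\qed

\section{The main hub}\label{shub}

In this section we prove Theorem \ref{thub}, under its assumptions.

\subsection{The limit problem}

Let $\nu$ minimize $F$. Its potential $U$ is $C^1$, strictly convex and coercive, so it has a unique minimum point $x_0$. For $x\in\Omega$, projecting $y$ onto $\Omega$ does not increase $c(x-y)+U(y)$. Hence $T(x)$ is the unconstrained minimizer, which is the unique $y$ with $S(y)=x$, where $S$ is given by \eqref{eS}. For the same reason the upper bound in \eqref{esand} holds for sets $\Sigma$ not contained in $\Omega$. Every $x\in\R^d$ has a unique unconstrained minimizer, so $S$ is a bijection of $\R^d$, and
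\be\label{enu}
\nu(A)=\int_{S(A)}\rho\,dx\qquad\hbox{for every Borel set }A.
\ee

We claim that $\nu$ has a bounded density. By homogeneity,
\be\label{ehol}
|\nabla V(z+h)-\nabla V(z)|\le C|h|^\alpha|z|^{q-1-\alpha}\qquad\hbox{for }q-1\le\alpha\le1.
\ee
In particular $\nabla U$ is H\"older continuous with exponent $q-1$. Suppose that it is so with some exponent $\alpha\in[q-1,1]$. Since $p<2$, the map $(\nabla c)^{-1}$ is $C^1$, so $S$ is $\alpha$-H\"older on $\Omega$. Then \eqref{enu} gives $\nu(B_r)\le Cr^{d\alpha}$ for all balls. The number $\alpha'=\min\{1,2\alpha\}$ satisfies $\alpha'+1-q<d\alpha$, so $|\cdot|^{q-1-\alpha'}*\nu$ is bounded. By \eqref{ehol}, $\nabla U$ is $\alpha'$-H\"older. After finitely many steps we reach $\alpha=1$, and then $\nu(B_r)\le Cr^d$, as claimed.

It follows that $U\in C^2$, with bounded and everywhere positive definite Hessian. Thus $S\in C^1$. Moreover $\det DS\ge1$, because $DS-\Id$ is a product of two positive semidefinite matrices. By \eqref{enu}, the density of $\nu$ is $v=\rho(S)\det DS$. The point $x_0$ is interior to $\Omega$: otherwise $(x_0-y)\cdot e\ge0$ on $\Omega$ for some unit vector $e$, and then $\nabla U(x_0)\cdot e>0$. Since $S(x_0)=x_0$, the density $v$ is bounded away from zero on a ball $B^*\subset\Omega$ centred at $x_0$.

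We now take $x_0=0$ and fix a cube $Y\supset\Omega$. On $Y$ we have $|\nabla U(y)|\asymp|y|$, so $z(y)=S(y)-y$ satisfies $|z(y)|\asymp|y|^\beta$, where $\beta=1/(p-1)>1$. With $z=z(y)$ and $h=y'-y$ define
\begin{align*}
g^0(y,y')&=c(z-h)-c(z)+\nabla c(z)\cdot h,\\
g^1(y,y')&=g^0(y,y')+U(y')-U(y)-\nabla U(y)\cdot h.
\end{align*}
Then $g^1(T(x),y')=g(x,y')$ for $x\in\Omega$. By \eqref{ebreg}, for $y,y'\in Y$,
\be\label{ePhi}
g^0\asymp g^1\asymp\Phi_y(|h|),\qquad g^1\le g^0+C|h|^2,\qquad\hbox{where }\Phi_y(t)=t^2(|y|^\beta+t)^{p-2}.
\ee
Note that
\be\label{escal}
\eps^2\Phi_y(t)\le\Phi_y(\eps t)\le\eps^p\Phi_y(t)\qquad\hbox{for }0<\eps\le1.
\ee

Let $\gamma$ be an optimal plan from $\rho$ to a probability $\sigma$ on $\Omega$. The convexity of $V$ gives
$$\tfrac\lambda2I(\sigma)\ge\tfrac\lambda2I(\nu)+\int\nabla U(T(x))\cdot(y'-T(x))\,d\gamma(x,y').$$
Since $\nabla U(T(x))=\nabla c(x-T(x))$, we deduce that $F(\sigma)-E_\infty\ge\int g^0(T(x),y')\,d\gamma$. This shows that $\nu$ is the only minimizer. Setting $R^i(\Sigma)=\int\min_{y'\in\Sigma}g^i(y,y')\,d\nu(y)$ and recalling \eqref{esand}, we also obtain
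\be\label{esand2}
R^0(\Sigma_N)\le E_N-E_\infty\le R^1(\Sigma)\qquad\hbox{whenever }\#\Sigma\le N.
\ee

\subsection{The three regimes}

We use a partition into cubes of comparable cost, in the manner of Birman and Solomyak \cite{bs}. For a dyadic subcube $Q$ of $Y$ with centre $y_Q$ and side $t$, let $e(Q)=t^d\Phi_{y_Q}(t)\le t^{d+p}$. Since $|y|^\beta$ is Lipschitz on $Y$, we have $\Phi_y(t)\asymp\Phi_{y_Q}(t)$ for $y\in Q$. In particular $e$ takes comparable values on a cube and on its parent. Given a small $\tau>0$, we subdivide every cube with $e(Q)>\tau$ until none is left. This produces a finite partition $\mathcal Q_\tau$ of $Y$ with $e(Q)\asymp\tau$ for all its cubes.

Let $t(y)$ be the side of the cube containing $y$. The relation $t^d\Phi_y(t)\asymp\tau$ gives
\be\label{eside}
t(y)^{-d}\asymp\min\big\{\tau^{-d/(d+p)},\ \tau^{-d/(d+2)}|y|^{-\theta}\big\},\qquad\theta=\frac{d(2-p)}{(d+2)(p-1)}.
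\ee
The two terms are equal when $|y|=\tau^{(p-1)/(d+p)}$. Also $\theta<d$ exactly when $p>p_*$, and $\theta=d$ when $p=p_*$. Integrating \eqref{eside} we find, as $\tau\to0$,
\be\label{ecount}
\#\mathcal Q_\tau\asymp\begin{cases}
\tau^{-d/(d+2)}&\hbox{if }p>p_*,\\
\tau^{-d/(d+2)}\log(1/\tau)&\hbox{if }p=p_*,\\
\tau^{-d(2-p)/(d+p)}&\hbox{if }p<p_*.
\end{cases}
\ee
Since $t(y)\to0$ uniformly, the number of cubes contained in $B^*$ is of the same order.

\medskip\noindent{\it The case $p>p_*$.} For $y\ne0$ we have $g^1(y,y+h)=H(y)h\cdot h+o(|h|^2)$, where $H=\frac12(D^2c(z)+D^2U)$ and $|H(y)|\le C|y|^{-\beta(2-p)}$ on $Y$. By \eqref{ef},
$$\A(\nu)=\int_Y(v^d\det H)^{1/(d+2)}\,dy.$$
The integrand is at most $C|y|^{-\theta}$, so $0<\A(\nu)<\infty$.

Apply Lemma \ref{lup} to $\ell(y,y')=v(y)g^1(y,y')$, with $|h|^2_{K(y)}=(vH+\eps\,\Id)h\cdot h$. Given $\eta>0$, add to $\Gamma_n$ the centres of the cubes of $\mathcal Q_\tau$, where $\tau\asymp(\eta n)^{-(d+2)/d}$ is chosen so that there are at most $\eta n$ of them. For $y\in Q\in\mathcal Q_\tau$, by \eqref{ePhi} and \eqref{eside},
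$$g^1(y,y_Q)\le C\tau\,t(y)^{-d}\le C(\eta n)^{-2/d}|y|^{-\theta}.$$
So $Y\setminus G$ contributes at most $C(\eta n)^{-2/d}\int_{Y\setminus G}|y|^{-\theta}dy$ to $R^1$. Letting $n\to\infty$, then $\delta\to0$, and finally $\eta,\eps\to0$, we obtain \eqref{esup}. Assertion i) now follows from Proposition \ref{pinf}, as in Section \ref{send}.

\medskip\noindent{\it The case $p\le p_*$: the rate.} Set
$$\tau_N=(N/\log N)^{-(d+2)/d}\quad\hbox{if }p=p_*,\qquad\tau_N=N^{-\frac{d+p}{d(2-p)}}\quad\hbox{if }p<p_*.$$
The rates in ii) and iii) equal $N\tau_N$, and $N^{-2/d}=o(N\tau_N)$. If $\tau$ is a large fixed multiple of $\tau_N$, then $\#\mathcal Q_\tau\le N$ by \eqref{ecount}. Using the centres in \eqref{esand2}, we get $E_N-E_\infty\le CN\tau_N$.

Now let $\tau$ be a small fixed multiple of $\tau_N$, so that at least $2N$ cubes of $\mathcal Q_\tau$ lie in $B^*$. At least $N$ of them have no point of $\Sigma_N$ in their interior; call these {\it empty}. Let $Q$ be an empty cube of side $t$, and let $|y-y_Q|\le\eps t$ with $\eps\le1/4$. By \eqref{ePhi} and \eqref{escal},
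$$\min_{y'\in\Sigma_N}g^0(y,y')\ge C^{-1}\Phi_y(t),\qquad g^0(y,y_Q)\le C\eps^p\Phi_y(t).$$
Fix $\eps$ small. As $v$ is bounded below on $B^*$, there is $c_0>0$ such that, for every set $\Gamma$ of centres of empty cubes,
\be\label{egain}
R^0(\Sigma_N\cup\Gamma)\le R^0(\Sigma_N)-c_0\tau_N\,\#\Gamma.
\ee
Taking $\#\Gamma=N$ and using \eqref{esand2}, we get $E_N-E_\infty\ge c_0N\tau_N$.

\medskip\noindent{\it The case $p\le p_*$: concentration.} Suppose that $\mu_N$ does not converge to $\delta_0$. Then there are $r,\eta>0$ such that $\#(\Sigma_N\cap B_r(0))\le(1-2\eta)N$ along a subsequence. Let $\Gamma$ consist of $\lfloor\eta N\rfloor$ centres of empty cubes, let $\Gamma'$ be a grid of at most $\eta N$ points in $Y$, and set
$$\Sigma'=(\Sigma_N\cap B_r(0))\cup\Gamma\cup\Gamma',\qquad\Sigma''=\Sigma_N\cup\Gamma\cup\Gamma'.$$
Then $\#\Sigma'\le N$. Below, the constants may depend on $r$ and $\eta$.

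If $y\in Y$ and $|y|\ge r/2$, the grid gives $\min_{\Sigma'}g^1(y,\cdot)\le CN^{-2/d}$. If $|y|<r/2$, let $y'$ minimize $g^0(y,\cdot)$ over $\Sigma''$. Comparing $y'$ with the nearest grid point, by means of \eqref{ePhi} and \eqref{escal}, we find $|y'-y|\le CN^{-1/d}$. So for large $N$ we have $y'\in\Sigma'$ and $g^1(y,y')\le g^0(y,y')+CN^{-2/d}$. Together with \eqref{esand2} and \eqref{egain}, this gives
$$E_N-E_\infty\le R^1(\Sigma')\le R^0(\Sigma'')+CN^{-2/d}\le E_N-E_\infty-c_0\lfloor\eta N\rfloor\tau_N+CN^{-2/d}.$$
This is impossible for large $N$, because $N^{-2/d}=o(N\tau_N)$. Theorem \ref{thub} is proved.\qed

\section{Examples and an application}\label{sapp}

\subsection{Quadratic routing cost}

Let $q=2$ and let $\Omega$ be convex. Then $U_\nu(y)=\lambda|y-x_0|^2$ up to a constant, where $x_0$ is the barycentre of $\nu$.

\begin{exam}
If $p=2$, then $T(x)=(x+\lambda x_0)/(1+\lambda)$ and $M=\Id/(1+\lambda)$ on $\Omega$. The excess cost is asymptotic to the classical location cost divided by $1+\lambda$, and the classical distribution of points is contracted towards $x_0$ by the same factor.
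\end{exam}

\begin{exam}
If $p=1$, then $|\nabla\phi(x)|=\min\{1,2\lambda|x-x_0|\}$ on $\Omega$. Provided that $\rho$ charges the ball of centre $x_0$ and radius $1/(2\lambda)$, the airports follow a weighted semicircle law, with density proportional to
$$\rho(x)^{d/(d+1)}\sqrt{\big(1-4\lambda^2|x-x_0|^2\big)_+}\,.$$
Only $o(N)$ airports lie outside this ball, however much of the resources is found there.
\end{exam}

\subsection{The single allocation hub median problem}

For linear costs, the method also covers demands which are not of product form. Let $w\ge0$ be a bounded Borel function on $\Omega\times\Omega$ with positive integral, representing the flow from $x$ to $x'$. Let $\alpha\in[0,1)$ be the discount factor on links between hubs. The continuous version of the model of O'Kelly \cite{ok} (see also \cite{ca}) asks for the infimum $\mathcal C_N$ of
$$\mathcal C(u)=\iint\big(|x-u(x)|+\alpha|u(x)-u(x')|+|u(x')-x'|\big)\,w(x,x')\,dx\,dx'$$
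among Borel maps $u:\Omega\to\R^d$ with at most $N$ values. With $\bar w(x,x')=w(x,x')+w(x',x)$, define the total traffic at $x$ and its mean direction by
$$r(x)=\int_\Omega\bar w(x,x')\,dx',\qquad b(x)=\frac1{r(x)}\int_\Omega\frac{x-x'}{|x-x'|}\,\bar w(x,x')\,dx',$$
with $b=0$ where $r=0$.

\begin{thm}\label{tmed}
Let $a=r^{d/(d+1)}\sqrt{1-\alpha^2|b|^2}$. Then
$$\mathcal C_N=\alpha\iint|x-x'|\,w\,dx\,dx'+C_{1,d}\Big(\int_\Omega a\,dx\Big)^{1+1/d}N^{-1/d}+o(N^{-1/d}).$$
If $u_N$ has at most $N$ values and $\mathcal C(u_N)\le\mathcal C_N+o(N^{-1/d})$, then
$$\frac1N\sum_{y\in u_N(\Omega)}\delta_y\weak\frac{a\,dx}{\int_\Omega a}.$$
\end{thm}

\begin{proof}
For $z\ne0$ we have $0\le|z+k|-|z|-k\cdot z/|z|\le|k|^2/(2|z|)$. Moreover $w(x,x')/|x-x'|$ is integrable, because $d\ge2$. With $h(x)=u(x)-x$ this gives
\be\label{emed}
0\le\mathcal C(u)-\alpha\iint|x-x'|\,w\,dx\,dx'-\int_\Omega r\,(|h|+\alpha b\cdot h)\,dx\le C\|h\|_\infty^2.
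\ee
On $Y=\{r>0\}$ let $|h|_{K(x)}=r(x)(|h|+\alpha b(x)\cdot h)$, so that $f=a$ by \eqref{ek1}. Apply Lemma \ref{lup} to $\ell(x,x')=|x'-x|_{K(x)}$, add a grid of at most $\delta n$ points, and assign each $x$ to a point $x+h$ of the resulting set that minimizes $|h|+\alpha b(x)\cdot h$. Since $\alpha|b|\le\alpha<1$, we have $\|h\|_\infty\le C(\delta n)^{-1/d}$. The right side of \eqref{emed} is then $o(n^{-1/d})$, and $Y\setminus G$ contributes at most $C\delta^{1-1/d}n^{-1/d}$. Letting $\delta\to0$ gives the upper bound. The lower bound and the convergence of the hubs follow from the first inequality in \eqref{emed} and from Lemma \ref{llow} with $\ell_N=\ell$, applied along convergent subsequences.
\end{proof}

\section{Conclusions}\label{sconc}

With a mass dependent routing cost, the density of the airports is not obtained by applying the classical rule either to $\rho$ or to the limit measure $\nu$. For $p=1$ and $p\ge2$, when $\A_*>0$, it is given by an explicit formula in the Kantorovich potential of the selected limit solution. In the plane the constants are explicit as well. For a linear ground cost the usual rule $\rho^{2/3}$ becomes $\rho^{2/3}\sqrt{1-|\nabla\phi|^2}$, and under the assumptions of Theorem \ref{thub} the airports collapse on the main hub exactly when $1<p\le6/5$.

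Some cases are not settled here. For $1<p<2$ without the assumptions of Theorem \ref{thub}, in particular for $q\le1$, we have only the lower bound of Proposition \ref{pinf}. When $\A_*=0$, Theorem \ref{tmain} says only that the excess cost is $o(N^{-s/d})$ and does not identify the distribution of the airports. In the two concentrated regimes we have found the order of the excess cost but not its constant.

\begin{thebibliography}{99}

\bib{bs}{M.\,S. Birman, M.\,Z. Solomyak}{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}{Mat. Sb. {\bf73} (1967), 331--355}

\bib{bo}{K. B\"or\"oczky Jr.}{Approximation of general smooth convex bodies}{Adv. Math. {\bf153} (2000), 325--341}

\bib{bjr}{G. Bouchitt\'e, C. Jimenez, M. Rajesh}{Asymptotique d'un probl\`eme de positionnement optimal}{C. R. Math. Acad. Sci. Paris {\bf335} (2002), 853--858}

\bib{bp}{G. Boutoille, G. Pag\`es}{Zador Theorem for optimal quantization with respect to Bregman divergences}{Preprint (2026), arXiv:2604.02354}

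\bib{bgo}{G. Buttazzo, S. Guarino Lo Bianco, F. Oliviero}{Optimal location problems with routing cost}{Discrete Contin. Dyn. Syst. {\bf34} (2014), 1301--1317}

\bib{bss}{G. Buttazzo, F. Santambrogio, E. Stepanov}{Asymptotic optimal location of facilities in a competition between population and industries}{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) {\bf12} (2013), 239--273}

\bib{ca}{J.\,F. Campbell}{Hub location and the $p$-hub median problem}{Oper. Res. {\bf44} (1996), 923--935}

\bib{fe}{H. Federer}{Geometric Measure Theory}{Springer, New York (1969)}

\bib{ft}{L. Fejes T\'oth}{Lagerungen in der Ebene, auf der Kugel und im Raum}{Springer, Berlin (1953)}

\bib{gl}{S. Graf, H. Luschgy}{Foundations of Quantization for Probability Distributions}{Lecture Notes in Math. {\bf1730}, Springer, Berlin (2000)}

\bib{gr93}{P.\,M. Gruber}{Asymptotic estimates for best and stepwise approximation of convex bodies II}{Forum Math. {\bf5} (1993), 521--538}

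\bib{gr04}{P.\,M. Gruber}{Optimum quantization and its applications}{Adv. Math. {\bf186} (2004), 456--497}

\bib{lcg}{J. Li, N. Chaddha, R.\,M. Gray}{Asymptotic performance of vector quantizers with a perceptual distortion measure}{IEEE Trans. Inform. Theory {\bf45} (1999), 1082--1091}

\bib{ok}{M.\,E. O'Kelly}{The location of interacting hub facilities}{Transportation Sci. {\bf20} (1986), 92--106}

\bib{sc}{I.\,J. Schoenberg}{Metric spaces and positive definite functions}{Trans. Amer. Math. Soc. {\bf44} (1938), 522--536}

\bib{vi}{C. Villani}{Optimal Transport: Old and New}{Springer, Berlin (2009)}

\bib{za}{P.\,L. Zador}{Asymptotic quantization error of continuous signals and the quantization dimension}{IEEE Trans. Inform. Theory {\bf28} (1982), 139--149}

\end{thebibliography}

\end{document}
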